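\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Matching the Best Fixed-Order Controller under Bounded Disturbances in Randomized Polynomial Time, and the $\sqrt n$ Threshold for Unrestricted Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of the true worst-case peak of a linear discrete-time system under bounded disturbances. We consider plants of order $n$ with rational data, regular in the sense of LQG theory, and strictly proper linear output feedback. For any $N\ge n$ and $\delta>0$, a randomized algorithm finds a controller whose peak is within a factor $1+\delta$ of the best achievable with order $N$. It runs in time polynomial in $N$, $1/\delta$ and the bit length of the plant, with no assumption on stability margins. The returned controller has polynomial order, in general larger than $N$. The same algorithm comes within a factor $(1+\delta)\sqrt{2n}$ of the optimum over all orders. We prove that the exponent $1/2$ is sharp: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method achieves a factor $n^{1/2-\gamma}$ for any fixed $\gamma>0$. The results cover the classical $\ell_1$ criterion and a criterion within $\sqrt{\pi/2}$ of the size of the smallest ellipsoid around the reachable set.
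\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{nder} persistent bounded disturbances, a controller is judged by the size of the closed-loop reachable set. Two established theories address its minimization. One is efficient but conservative, and the other is exact but may be very expensive.

The invariant ellipsoids method \cite{abedor,nazin,khleb} minimizes an ellipsoidal bound on the reachable set. The duality found in \cite{pf} and its discrete-time version \cite{source} express this bound as the $\varepsilon$-norm. In \cite{source}, the output-feedback problem for this norm is reduced to two Riccati equations and a scalar search. For state feedback, this search was recently certified globally \cite{dinh}. The resulting controllers have the order of the plant. However, the bound can be arbitrarily far from the true peak \cite{venk}.

The $\ell_1$ theory \cite{dp,book} minimizes the true peak by linear programming over truncated impulse responses. The size of these programs grows with the time constants involved, which may be exponential in the bit length of the plant. Optimal controllers can have arbitrarily high order \cite{meyer}. Prescribing the order destroys convexity, and convex fixed-order methods such as \cite{bs} again minimize a bound. The best polynomial-time guarantee for the true peak that we know of comes from $\mathcal H_\infty$ design and the inequality of \cite{bd}. For a scalar closed loop it is a factor $O(n)$, where $n$ is the plant order.

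This paper determines how much of the conservatism can be removed in polynomial time. For regular plants and strictly proper linear controllers, the contributions are as follows:
\begin{itemize}
\item We give a randomized polynomial-time algorithm that matches, within $1+\delta$, the true peak of the best controller of order $N$. It is allowed a polynomially larger order. With $N=n$, the benchmark includes all observer-based controllers.
\item We show that the same algorithm is within $(1+\delta)\sqrt{2n}$ of the best controller of any order.
\item We prove that a factor $n^{1/2-\gamma}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if only the optimal value is required.
\end{itemize}
Thus the convex problem of unrestricted order is the intractable one, while the value of the nonconvex fixed-order problem can be matched efficiently.

Several ingredients come from earlier work. Single-pole dictionaries appear in identification \cite{shah}, where they have been combined with Frank--Wolfe steps \cite{yilmaz}, and in control design \cite{fisher}. Running time polylogarithmic in the inverse stability margin was obtained for online control in \cite{brahm}, against state feedbacks with real closed-loop spectrum. The use of a sparse Fourier search \cite{gl,mansour} inside convex optimization comes from learning theory \cite{gkk}. Our hardness proof combines the prime-number encoding of \cite{plaisted} with the graph gap of \cite{fk,zuck}. A related square-root phenomenon for linear equations modulo two is studied in \cite{hv}.

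\textbf{Notation.} $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. A system with impulse response $G_k$ is identified with $G(\lambda)=\sum_{k\ge0}G_k\lambda^k$. It is stable if it is rational with no poles in $|\lambda|\le1$, and strictly proper if $G_0=0$. We write $\|G\|_1=\sum_k|G_k|$, $G^\beta(\lambda)=G(\beta\lambda)$ and $G^\sim(\lambda)=G(1/\lambda)^\top$. The spectral radius is $\rho(\cdot)$. The class BPP consists of the problems solvable in randomized polynomial time with bounded error.

\section{The Peak Criterion for Discrete Systems}

Consider the plant
\begin{equation}\label{plant}
\begin{cases}
x_{k+1}=Ax_k+B_1w_k+B_2u_k,\\
y_k=C_1x_k+D_1w_k,\\
z_k=C_2x_k+D_2u_k,
\end{cases}
\end{equation}
with state $x_k\in\mathbb R^n$, disturbance $w_k$, control $u_k$, measurement $y_k$ and regulated output $z_k$. Let $d$ be the largest dimension of these five vectors. The matrices are rational, with total bit length $\ell$. We call the plant \emph{regular} if $(A,B_2)$ is stabilizable, $(C_1,A)$ is detectable, $(A,B_1)$ is controllable, $(C_2,A)$ is observable, and
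\begin{gather*}
B_1D_1^\top=0,\qquad C_2^\top D_2=0,\\
D_1D_1^\top\succ0,\qquad D_2^\top D_2\succ0.
\end{gather*}
Apart from the last two conditions, these are the assumptions of \cite{source}.

A controller of order $N$ is a system
\begin{equation}\label{ctrl}
\xi_{k+1}=A_c\xi_k+B_cy_k,\quad u_k=C_c\xi_k,\quad \xi_k\in\mathbb R^N.
\end{equation}
It is stabilizing if the closed-loop state matrix has spectral radius less than one. The closed-loop map from $w$ to $z$ is denoted by $\Phi$.

Split the components of $z$ and of $w$ into groups, and let $\Phi^{[i,j]}$ be the corresponding blocks. Define
\[
J(\Phi)=\max_i\sum_j\big\|\Phi^{[i,j]}\big\|_1 .
\]
Three choices are of main interest.
\begin{enumerate}
\item[(a)] The groups of $z$ are singletons and $w$ is one group. Then $J$ is exactly the largest peak of a component of $z$ under $|w_k|\le1$.
\item[(b)] All groups are singletons. Then $J$ is the classical $\ell_1$ norm, the exact peak under componentwise bounds on $w$.
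\item[(c)] Each of $z$ and $w$ is one group. Then $J=\|\Phi\|_1$.
\end{enumerate}

Case (c) is the counterpart of the $\varepsilon$-norm of \cite{source}, which is $\|\Phi\|_\varepsilon=\inf_{0<\alpha<1}\|\Phi\|_{\varepsilon(\alpha)}$ with
\[
\|\Phi\|^2_{\varepsilon(\alpha)}=\frac1{1-\alpha}\sum_{k\ge1}\alpha^{1-k}|\Phi_k|^2 .
\]
The following facts are standard; see \cite{jkn} for related $\sqrt{\pi/2}$ bounds. All proofs are collected in the Appendix.

\begin{theorem}\label{thm1}
Let $\Phi$ be stable and strictly proper. Let $t_*$ be the infimum of $\tr P$ over the ellipsoids $\{P^{1/2}v:|v|\le1\}$ that contain all outputs reachable from rest under $|w_k|\le1$. Then
\[
\sqrt{2/\pi}\,\|\Phi\|_1\le\sqrt{t_*}\le\|\Phi\|_1\le\|\Phi\|_\varepsilon .
\]
\end{theorem}

Let $J_N$ be the infimum of $J(\Phi)$ over stabilizing controllers of order at most $N$, and let $J_\infty=\inf_NJ_N$. In cases (a) and (c), $J_n$ is at most the $\varepsilon$-norm of the controller of \cite{source}.

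\section{Main Results}

\subsection{Fixed Order. Near-Optimal Controller}

Let $X$ and $Y$ be the stabilizing solutions of
\begin{align*}
X&=A^\top XA+C_2^\top C_2-K^\top R_uK,\\
Y&=AYA^\top+B_1B_1^\top-LR_yL^\top,
\end{align*}
where
\begin{align*}
R_u&=B_2^\top XB_2+D_2^\top D_2,& K&=-R_u^{-1}B_2^\top XA,\\
R_y&=C_1YC_1^\top+D_1D_1^\top,& L&=-AYC_1^\top R_y^{-1}.
\end{align*}
These are the equations of \cite{source}, rescaled by $1-\alpha$, in the limit $\alpha\to1$. Put $A_K=A+B_2K$ and $A_L=A+LC_1$. The slowest time constant of this loop is
\[
\tau=\big(1-\max\{\rho(A_K),\rho(A_L)\}\big)^{-1}.
\]
It can be exponentially large, but $\log\tau\le\poly(\ell)$ always holds (Lemma~\ref{bits}).

By the Youla parameterization \cite{zdg}, the stabilizing controllers \eqref{ctrl} are, as transfer functions, exactly
\begin{equation}\label{youla}
\begin{cases}
\hat x_{k+1}=A\hat x_k+B_2u_k+L(C_1\hat x_k-y_k),\\
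u=K\hat x+R_u^{-1/2}QR_y^{-1/2}(y-C_1\hat x),
\end{cases}
\end{equation}
with $Q$ real, stable and strictly proper. The closed loop is
\begin{equation}\label{affine}
\Phi=H+UQV,
\end{equation}
where $H$, $U$, $V$ are fixed and are written out in the Appendix.

We build $Q$ from the elementary filters
\[
g_a(\lambda)=\frac{(1-|a|)\lambda}{1-a\lambda},\qquad a\in\mathbb C,\quad |a|<1 .
\]
The algorithm starts from $Q=0$ and repeats three steps.
\begin{enumerate}
\item Estimate a smoothed gradient of $J$ by evaluating the closed-loop impulse response at random times.
\item Find the pole $a$ and the entry of $Q$ that correlate best with this gradient, by a sparse Fourier search at each time scale.
\item Add the corresponding real filter, of order at most two, by a Frank--Wolfe step.
\end{enumerate}

\begin{theorem}\label{thm2}
There is a randomized algorithm with the following property. Given a regular plant, any grouping, an integer $N\ge n$ and $\delta,\zeta\in(0,1)$, it runs in time $\poly(\ell,N,1/\delta,\log(2/\zeta))$. With probability at least $1-\zeta$, it returns a stabilizing controller such that
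\[
J(\Phi)\le(1+\delta)J_N .
\]
The order of this controller is at most
\[
\poly(d)\,N^2\delta^{-2}\log^3(2dN\tau/\delta).
\]
\end{theorem}

\begin{remark}
Nothing is assumed about the gains or the poles of the competing controllers. The proof uses one consequence of low order: the Nyquist curve of the Youla parameter is short. A bound on this length is a convex constraint. It allows an expansion in the filters $g_a$ with small total weight, and it makes the impulse response spread out enough to be sampled.
\end{remark}

\subsection{Unrestricted Order. A $\sqrt n$ Guarantee}

A controller of very high order need not have a short Nyquist curve. It can be smoothed into one that does, at a loss of essentially $\sqrt{2n}$.

\begin{theorem}\label{thm3}
For a regular plant, any grouping and $\delta,\zeta\in(0,1)$, the same algorithm with suitable parameters runs in time $\poly(\ell,1/\delta,\log(2/\zeta))$. With probability at least $1-\zeta$, it returns a stabilizing controller of order $\poly(d,1/\delta,\log(2\tau))$ such that
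\[
J(\Phi)\le(1+\delta)\sqrt{2n}\,J_\infty .
\]
\end{theorem}

\begin{remark}
The factor $\sqrt{2n}$ comes from the exponentially weighted Cauchy--Schwarz inequality behind the $\varepsilon$-norm. We apply it to a bank of notch filters, with a separate weight for each time scale. The estimate is related to the Nikolskii inequalities of \cite{be}.
\end{remark}

\subsection{Unrestricted Order. Hardness}

The following theorem shows that the exponent in Theorem~\ref{thm3} is the best possible.

\begin{theorem}\label{thm4}
Fix $\gamma\in(0,1/2)$ and one of the criteria (a)--(c). Suppose that for every regular plant a randomized algorithm returns, in time $\poly(\ell)$ and with probability at least $2/3$, either a number in $[J_\infty,\,n^{1/2-\gamma}J_\infty]$ or a stabilizing controller with $J(\Phi)\le n^{1/2-\gamma}J_\infty$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

This remains true for plants with a scalar control, and also if controllers with direct feedthrough are admitted.
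\end{theorem}

\begin{remark}
The hard plants have poles exponentially close to the unit circle. Thus the theorem is consistent with truncation methods, whose cost grows with the time constants. In the hard plants, good controllers exist or fail to exist according to a hidden graph coloring. When they exist, the ones we construct have exponential order, which is why there is no conflict with Theorem~\ref{thm2}.
\end{remark}

\section{Comparison with known results}

We show that the gain over the $\varepsilon$-optimal controller of \cite{source} is unbounded already for $n=2$. The mechanism is the separation of time scales, a known source of conservatism for ellipsoidal bounds (cf.\ \cite{venk}).

For $\Gamma\ge1$, set $T=\lceil50\Gamma^2\log(20\Gamma)\rceil$, $\eta=1/(24T)$ and $a=1-\eta$. Consider the regular plant
\begin{align*}
x^1_{k+1}&=w^1_k,& x^2_{k+1}&=ax^2_k+\eta w^2_k+\eta u_k/\Gamma,\\
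y_k&=x^2_k+\eta w^3_k,& z_k&=(x^1_k,x^2_k,u_k).
\end{align*}
The zero controller has $J\le2$. Hence Theorem~\ref{thm2} gives $J\le2(1+\delta)$.

The observer-based controller with gains $[\,0\ \ {-a\Gamma/\eta}\,]$ and $[\,0\ \ {-a}\,]^\top$ is deadbeat. It has $|\Phi_1|^2\le3\Gamma^2$, $|\Phi_2|^2\le4\Gamma^2$ and $\Phi_k=0$ for $k>2$, so $\|\Phi\|^2_{\varepsilon(1/2)}\le22\Gamma^2$. The $\varepsilon$-optimal controller therefore satisfies $\|\Phi\|_{\varepsilon(\alpha)}\le5\Gamma$ for some $\alpha$.

Consider any controller with this property. Since $|\Phi_1|\ge1$, we have $1-\alpha\ge1/(25\Gamma^2)$. The Cauchy--Schwarz inequality gives $\|\Phi\|_1\le5\Gamma$ and
\[
\sum_{k>T}|\Phi_k|\le5\Gamma\alpha^{T/2}\le\tfrac14 .
\]
Let $\phi$ and $\psi$ be the responses of $u$ and $x^2$ to $w^2$. Then $\psi=g_a(1+\phi/\Gamma)$, so $|\psi_k|\le6\eta$, and
\[
|1+\phi(1)/\Gamma|=|\psi(1)|\le6\eta T+\tfrac14=\tfrac12 .
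\]
Thus a constant unit disturbance drives $|u|$ to at least $\Gamma/2$. The controller that is optimal for the ellipsoidal bound has $J\ge\Gamma/2$, while ours has $J\le2(1+\delta)$.

The other known methods compare as follows. The factor $O(n)$ of $\mathcal H_\infty$ design becomes $(1+\delta)\sqrt{2n}$, with no further dependence on the numbers of inputs and outputs. Truncation methods \cite{book} and finite-horizon design \cite{jkn} have size at least linear in the horizon, whereas our order bound is polylogarithmic in $\tau$. The price is randomization and a controller order above $n$. We have not optimized the polynomials and make no claim about practical running times.

\section{Conclusion}

For regular discrete-time plants and strictly proper linear controllers, the true peak of the best controller of order $N$ can be matched within $1+\delta$ in randomized polynomial time, by a controller of polynomially larger order. Against controllers of unrestricted order, the factor achievable in such time is $n^{1/2}$ up to lower-order terms in the exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether the algorithm can be derandomized and whether its order can be reduced to $O(N)$.

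\appendix

Throughout, $a\lesssim b$ means $a\le Cd^Cb$ with an absolute constant $C$. In particular, $J(G)\lesssim\|G\|_1\lesssim J(G)$. The length of the Nyquist curve, divided by $2\pi$, is
\[
\Lambda(G)=\frac1{2\pi}\int_0^{2\pi}|G'(e^{\ii\theta})|\,d\theta .
\]
Cauchy's formula and the product rule give
\begin{gather}
k|G_k|\le\Lambda(G),\label{decay}\\
\Lambda(FG)\le\Lambda(F)\|G\|_1+\|F\|_1\Lambda(G).\notag
\end{gather}
For a stable scalar function $f$ of degree at most $r$, Spijker's lemma \cite{spijker} and Hardy's inequality \cite{duren} state that
\begin{equation}\label{classic}
\Lambda(f)\le r\max_{|\lambda|=1}|f|,\qquad \|f\|_1\le|f(0)|+\pi\Lambda(f).
\end{equation}

\subsection{Proof of Theorem 1}
\begin{proof}
The support function of the reachable set is $v\mapsto\sum_k|\Phi_k^\top v|$. By the Cauchy--Schwarz inequality, it is at most $(v^\top Pv)^{1/2}$ for
\[
P=\|\Phi\|_1\sum_{\Phi_k\ne0}\Phi_k\Phi_k^\top/|\Phi_k| ,
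\]
and $\tr P=\|\Phi\|_1^2$. The same inequality with weights $\alpha^{k-1}$ gives $\|\Phi\|_1\le\|\Phi\|_{\varepsilon(\alpha)}$.

Conversely, let $P$ define an enclosing ellipsoid and let $v$ be standard Gaussian. The singular value decomposition and Jensen's inequality give $\E|\Phi_k^\top v|\ge\sqrt{2/\pi}\,|\Phi_k|$. Hence $\sqrt{2/\pi}\,\|\Phi\|_1\le\E(v^\top Pv)^{1/2}\le\sqrt{\tr P}$.
\end{proof}

\subsection{Lemma 1}
Put $C_K=C_2+D_2K$ and $B_L=B_1+LD_1$. In the coordinates $x$ and $x-\hat x$, the terms of \eqref{affine} are
\begin{align*}
U&=\big(D_2+\lambda C_K(I-\lambda A_K)^{-1}B_2\big)R_u^{-1/2},\\
V&=R_y^{-1/2}\big(D_1+\lambda C_1(I-\lambda A_L)^{-1}B_L\big),\\
H&=S_K-UR_u^{1/2}KS_L,
\end{align*}
where $S_K=\lambda C_K(I-\lambda A_K)^{-1}B_1$ and $S_L=\lambda(I-\lambda A_L)^{-1}B_L$. Let $h=J(H)$. The adjoint of $Q\mapsto UQV$ is
\[
(\mathcal TG)_k=\sum_{s,t\ge0}U_s^\top G_{k+s+t}V_t^\top,\qquad k\ge1 .
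\]

\begin{lemma}\label{basic}
We have $\|U\|_1,\|V\|_1,\Lambda(U),\Lambda(V)\lesssim1$, $\Lambda(H)\lesssim h$ and $J_\infty\le h\lesssim J_\infty$. Every stabilizing controller satisfies $\|Q\|_1\lesssim J(\Phi)$. If its order is at most $N$, where $N\ge n$, then $\Lambda(Q)\lesssim NJ(\Phi)$.
\end{lemma}
\begin{proof}
The Riccati equation gives
\[
X=A_K^\top XA_K+C_K^\top C_K,\qquad D_2^\top C_K+B_2^\top XA_K=0 .
\]
Comparing coefficients, we obtain that $U^\sim U=I$ and that $U^\sim S_K$ contains no positive powers of $\lambda$. Dually, $VV^\sim=I$ and $S_LV^\sim$ contains no positive powers. The entries of $U$ and $V$ are thus bounded by one on the circle, and \eqref{classic} gives the bounds on $U$, $V$ and $\Lambda(H)$.

It also follows that $U^\sim HV^\sim$ has no positive powers. Therefore $Q=\mathcal T\Phi$ and $\|Q\|_1\lesssim J(\Phi)$. Then $H=\Phi-UQV$ gives $h\lesssim J(\Phi)$, while $Q=0$ gives $J_\infty\le h$.

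For a controller of order $N$, we have $\Phi_k=\mathcal C\mathcal A^{k-1}\mathcal B$ with $\mathcal A$ of size $n+N$. Hence
\[
Q_k=\Big(\sum_sU_s^\top\mathcal C\mathcal A^s\Big)\mathcal A^{k-1}\Big(\sum_t\mathcal A^t\mathcal BV_t^\top\Big).
\]
The entries of $Q$ have degree at most $2N$, and \eqref{classic} applies.
\end{proof}

\subsection{Lemma 2}
Let $a_1,\dots,a_{2n}$ be the eigenvalues of $A_K$ and $A_L$, in order of increasing modulus. Put $\tau_i=1/(1-|a_i|)$ and $g_i=g_{a_i}$. Then $\|g_i\|_1=1$ and
\begin{equation}\label{gdil}
\|g_i-g_i^\beta\|_1\le(1-\beta)\tau_i .
\end{equation}

\begin{lemma}\label{expand}
For $F\in\{H,U,V\}$ and $\beta\in[0,1]$, there are complex matrix functions $\Psi_i$ such that
\[
F-F^\beta=\sum_{i=1}^{2n}(g_i-g_i^\beta)\Psi_i,\qquad \|\Psi_i\|_1\lesssim\|F\|_1 .
\]
Moreover, $\sum_kk|F_k|\lesssim\tau\|F\|_1$.
\end{lemma}
\begin{proof}
Consider the Blaschke factors
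\[
b_i=\frac{\lambda-\bar a_i}{1-a_i\lambda}=-\bar a_i+(1+|a_i|)g_i .
\]
By \eqref{classic}, any product of distinctly indexed factors has $\|\cdot\|_1\le1+2\pi n$. The entries of $F$ have denominator $\prod_i(1-a_i\lambda)$ and numerator degree at most $2n$. This space has the $\mathcal H_2$-orthogonal Takenaka basis consisting of $1$ and $e_i=g_ib_1\cdots b_{i-1}$. Write $F=F_0+\sum_ic_ie_i$.

The squared $\mathcal H_2$ norm of $e_i$ is $(1-|a_i|)/(1+|a_i|)$, and each coefficient of $e_i$ has modulus at most $(1-|a_i|)(1+2\pi n)$. Hence $|c_i|\lesssim\|F\|_1$.

Now telescope $e_i-e_i^\beta$ one factor at a time. Each term is some $g_j-g_j^\beta$ times a scalar of modulus at most two, at most two Blaschke products, and possibly $g_i^\beta$. One of the products is dilated, but dilation does not increase $\|\cdot\|_1$. This proves the expansion.

By \eqref{gdil}, it implies $\sum_k(1-\beta^k)|F_k|\lesssim(1-\beta)\tau\|F\|_1$. Divide by $1-\beta$ and let $\beta\to1$.
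\end{proof}

We will use Lemma~\ref{expand} through the identity
\begin{multline}\label{dil}
\Phi^\beta-(H+UQ^\beta V)=(H^\beta-H)\\
+(U^\beta-U)Q^\beta V^\beta+UQ^\beta(V^\beta-V).
\end{multline}

\subsection{Lemma 3}
The next lemma selects a pole. It is the search of \cite{gl,mansour}, run at each time scale. Write $g_{a,k}=(1-|a|)a^{k-1}$.

\begin{lemma}\label{search}
Suppose that for any requested $k\ge1$ we can draw independent samples in $[-1,1]$ with mean $Z_k$. Let $\varphi(a)=\sum_{k\ge1}Z_kg_{a,k}$ and $\beta,\eta,\zeta\in(0,1)$. With probability at least $1-\zeta$, we can find $|a|\le\beta$ and $|c|\le1$ that minimize $\re(c\varphi(a))$ within $\eta$, together with the minimum within $\eta$. The numbers of samples and operations are polynomial in $\log\frac2{1-\beta}$, $1/\eta$ and $\log(2/\zeta)$.
\end{lemma}
\begin{proof}
It suffices to reach accuracy $O(\eta)$. Subtracting the two fractions gives
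\[
\|g_a-g_b\|_1\le2|a-b|/(1-|a|).
\]
Consider the radii $r=1-(1+\eta)^{-j}\le\beta$, $j\ge0$. For each, choose $S=2^l$ with $1/\eta\le S(1-r)<2/\eta$. Restricting $a$ to the points $re^{2\pi\ii\omega/S}$, $\omega\in\mathbb Z_S$, changes $\max|\varphi|$ by $O(\eta)$.

Fix $r$ and put
\begin{align*}
F(k)&=S(1-r)r^kZ_{k+1},\qquad 0\le k<S,\\
\hat F(\omega)&=\frac1S\sum_kF(k)e^{2\pi\ii\omega k/S}.
\end{align*}
Then $|F|\le2/\eta$, and $\hat F(\omega)$ differs from $\varphi(re^{2\pi\ii\omega/S})$ by at most $r^S\le\eta$. Extend $F$ periodically. For $j\le l$, the energy of the residue class $b$ modulo $2^j$ is
\[
\sum_{\omega\equiv b}|\hat F(\omega)|^2=\E\big[F(k+sS/2^j)F(k)e^{2\pi\ii bs/2^j}\big],
\]
where $k\in\mathbb Z_S$ and $s\in\mathbb Z_{2^j}$ are uniform. Use independent samples for the two factors. By Hoeffding's inequality, polynomially many samples estimate this energy within $\eta^2/4$.

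Proceed through $j=0,\dots,l$, refining only classes with estimated energy at least $3\eta^2/4$. The total energy is at most $4/\eta^2$, so at most $8/\eta^4$ classes survive at each level. Every $\omega$ with $|\hat F(\omega)|\ge\eta$ survives to the end. Estimate the surviving coefficients by sampling, take the largest over all radii, and choose $c$ to make the product negative. If none survives, take $c=0$. A union bound controls all estimates.
\end{proof}

\subsection{Lemma 4}
This lemma is the algorithm. For $M\ge1$, let $J^M$ be the infimum of $J(H+UQV)$ over real, stable, strictly proper $Q$ with $\Lambda(Q)\le Mh$.

\begin{lemma}\label{core}
Let $\eta\in(0,1/2)$. In time $\poly(\ell,M,1/\eta,\log(2/\zeta))$ and with probability at least $1-\zeta$, one can find a stabilizing controller with $J(\Phi)\le J^M+\eta h$ and order $\lesssim M^2\eta^{-2}\log^3(2dM\tau/\eta)$.
\end{lemma}
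\begin{proof}
We count arithmetic operations here. Lemma~\ref{bits} treats precision.

\emph{Step 1: sampling.} For $T=2^m$, define the probabilities $p_k=2^{-j}/m$ for $2^j\le k<2^{j+1}$, $0\le j<m$. Then $1/p_k\le mk$. If $k|\theta_k|\le b$, the sum $\sum_{1\le k<T}\theta_k$ is the mean of the variable $\theta_k/p_k$, which is bounded by $mb$. Hoeffding's inequality therefore estimates the sum within $\eta b$ from polynomially many terms. A single impulse-response coefficient with $k<T$ is computed by $O(m)$ matrix products.

By \eqref{decay} and Lemmas~\ref{basic} and~\ref{expand}, $k|H_k|\lesssim h$ and $\sum_{k\ge T}|H_k|\lesssim\tau h/T$. So we can estimate $h$ to constant relative accuracy. Dividing $B_1$ and $D_1$ by a number rescales all closed loops and leaves $K,L,U,V$ unchanged. We may thus assume $1/3\le h\le1$, and it suffices to reach the error $O(\eta)$.

\emph{Step 2: a convex set of candidates.} Let $\Lambda(Q)\le M$. Then $\|Q\|_1\lesssim M$ by \eqref{classic}. By Lemma~\ref{expand}, the right side of \eqref{dil} has norm $\lesssim(1-\beta)\tau M$. Since $J(\Phi^\beta)\le J(\Phi)$, we can fix $\beta\ge2/3$, independent of $Q$, with $(1-\beta)^{-1}\lesssim\tau M/\eta$ and
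\[
J(H+UQ^\beta V)\le J(H+UQV)+\eta .
\]
We have the exact representation
\begin{equation}\label{atomic}
Q^\beta=\int_0^\beta\frac{dr}{1-r}\int_0^{2\pi}Q'(e^{\ii\theta})\,g_{re^{-\ii\theta}}\,\frac{d\theta}{2\pi}.
\end{equation}
Indeed, the $k$-th coefficient on the right is $kQ_k\int_0^\beta r^{k-1}dr=\beta^kQ_k$.

Put $R=dM\log\frac1{1-\beta}$. Call $P=R\re(cg_a)E_{ij}$ an \emph{atom} if $|c|\le1$, $|a|\le\beta$ and $E_{ij}$ is a matrix unit. The real part is taken coefficientwise, so an atom has a real realization of order at most two. By \eqref{atomic}, $Q^\beta$ lies in the closed convex hull of the atoms. Let $\mathcal K$ be the image of this hull under \eqref{affine}. We have shown that
\begin{equation}\label{relax}
\inf_{\mathcal K}J\le J^M+\eta .
\end{equation}

Note that $\|g_a\|_1=1$, $\Lambda(g_a)\le1$ and $\sum_kk|g_{a,k}|\le1/(1-\beta)$. By Lemmas~\ref{basic} and~\ref{expand}, every $\Phi\in\mathcal K$ satisfies
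\begin{equation}\label{Kbounds}
\|\Phi\|_1\lesssim R,\qquad k|\Phi_k|\lesssim R,
\end{equation}
and $\sum_kk|\Phi_k|\lesssim R(\tau+1/(1-\beta))$. Choose $T=2^m$ with $m=O(\log(2dM\tau/\eta))$ so that $T\ge1/(1-\beta)$ and the times $k\ge T$ contribute at most $\eta$ to $J$ on $\mathcal K$. Then $R\lesssim Mm$.

\emph{Step 3: smoothing and iteration.} Put $\mu=\eta/(d(m+1))$ and
\begin{align*}
f_i(\Phi)&=\sum_j\sum_{1\le k<T}\sqrt{|\Phi_k^{[i,j]}|^2+\mu^2/k^2},\\
f(\Phi)&=\mu\log\sum_ie^{f_i(\Phi)/\mu}.
\end{align*}
The function $f$ is convex. Since $\sum_{k<T}1/k\le m$, we have $|f-J|\le\eta$ on $\mathcal K$. If $\Delta$ is the difference of two points of $\mathcal K$, the second derivative of $f$ along $\Delta$ is at most
\[
\frac1\mu\Big(\sum_kk|\Delta_k|^2+d\|\Delta\|_1^2\Big).
\]
By \eqref{Kbounds}, this is bounded by a number $C_f\lesssim R^2/\mu$.

Start from $Q^{(0)}=0$. At step $t$, let $G$ be the gradient of $f$ at $\Phi^{(t)}=H+UQ^{(t)}V$. Find an atom $P$ that minimizes $\langle G,UPV\rangle$ within $\eta$, and set
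\[
Q^{(t+1)}=\frac t{t+2}Q^{(t)}+\frac2{t+2}P .
\]
As in the usual Frank--Wolfe analysis \cite{jaggi}, convexity and the bound $C_f$ show that $e_t=f(\Phi^{(t)})-\inf_{\mathcal K}f-\eta$ satisfies
\[
e_{t+1}\le\frac t{t+2}e_t+\frac{2C_f}{(t+2)^2}.
\]
By induction, $e_t\le2C_f/(t+2)$ for $t\ge1$. After $t\lesssim M^2m^3/\eta^2$ steps we have $e_t\le\eta$, and \eqref{relax} gives $J(\Phi^{(t)})\le J^M+5\eta$. The controller \eqref{youla} has order at most $n+2t$.

\emph{Step 4: finding the atom.} The gradient vanishes for $k\ge T$. For $1\le k<T$, it is
\[
G_k^{[i,j]}=\frac{\pi_i\Phi_k^{[i,j]}}{\sqrt{|\Phi_k^{[i,j]}|^2+\mu^2/k^2}},\qquad
\pi_i=\frac{e^{f_i/\mu}}{\sum_{i'}e^{f_{i'}/\mu}} .
\]
By \eqref{Kbounds} and Step~1, we can estimate the $f_i$, and hence the $\pi_i$, to any inverse polynomial accuracy. This gives a fixed sequence $\tilde G$, computable at each $k$, with $|\tilde G_k|\lesssim1$ and
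\[
|\langle G-\tilde G,UPV\rangle|\le\eta/4\quad\text{for all atoms }P.
\]
With $Z=\mathcal T\tilde G$, we have
\[
\langle\tilde G,UPV\rangle=R\re\Big(c\sum_k(Z_k)_{ij}\,g_{a,k}\Big).
\]
To sample $Z_k$, draw $s+1$ and $s'+1$ independently from $p$ and return
\[
U_s^\top\tilde G_{k+s+s'}V_{s'}^\top/(p_{s+1}p_{s'+1}).
\]
Its mean is $Z_k$, because $\tilde G$ vanishes from $T$ on. Its norm is $\lesssim m^2$, because $(s+1)|U_s|\lesssim1$ and $(s'+1)|V_{s'}|\lesssim1$ by \eqref{decay}. After rescaling, Lemma~\ref{search} applied to each entry finds the required atom in polynomial time. A union bound over the iterations completes the proof.
\end{proof}

\subsection{Lemma 5}
\begin{lemma}\label{bits}
We have $\log\tau\le\poly(\ell)$. The algorithm of Lemma~\ref{core} can be run with polynomially many bits, and it returns rational matrices.
\end{lemma}
\begin{proof}
A rational Kalman decomposition and a deadbeat gain on the controllable part give a stabilizing state feedback of polynomial bit length. Its cost matrix solves a rational Lyapunov equation and dominates $X$.

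Let $X_j$ be the matrix of the optimal $j$-step cost $\sum_{k<j}|z_k|^2$ with $w=0$. For $j\le n$ it is rational of polynomial length, and regularity gives $X_n\succ0$. Thus, for some $\Theta=2^{\poly(\ell)}$,
\[
X\preceq\Theta I,\qquad X-(A_K^n)^\top XA_K^n\succeq X_n\succeq\Theta^{-1}I .
\]
Since $A_K$ does not increase the $X$-norm, it follows that $\sum_k|A_K^k|\le2^{\poly(\ell)}$. The same holds for $A_L$, which bounds $\tau$. Also $h$ lies between $2^{-\poly(\ell)}$ and $2^{\poly(\ell)}$, since $\|H\|_1^2\ge\tr(B_1^\top XB_1)$.

The matrix $X$ is the greatest symmetric $S$ such that
\[
x^\top Sx\le|C_2x+D_2u|^2+(Ax+B_2u)^\top S(Ax+B_2u)
\]
for all $x,u$, as is seen by summing along the optimal trajectory. By Bellman's inequality, $S=\frac1{2n}\sum_{j<n}X_j$ satisfies this with slack at least $\frac12|D_2u|^2+\frac1{2n}x^\top X_nx$. Adding the constraint $S\succeq-I$, we obtain a convex set with inner and outer radii $2^{\mp\poly(\ell)}$. Maximizing $\tr S$ by the ellipsoid algorithm \cite{gls} computes $X$ to $b$ bits in time $\poly(\ell,b)$. The same applies to $Y$, and hence to the gains and to $\tau$.

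Round the parameters of each atom to rationals within their discs. Every closed loop in the algorithm is a cascade of $A_L$, the atoms and $A_K$. The sum of the norms of the powers of its state matrix is therefore at most $2^{\poly}$, where the polynomial may depend on all parameters of Lemma~\ref{core}. Consequently, repeated squaring loses only polynomially many bits over $m$ squarings. The formulas in Step~4 amplify errors by at most $2^{\poly}$. Polynomial precision thus keeps all errors below the sampling tolerances.

Finally, the same bound on the powers and a Neumann series show that rounding the controller to polynomially many bits preserves stability and changes $J$ by at most $\eta h$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Since $J_N\le h$, it suffices to compete with controllers of order at most $N$ that have $J(\Phi)\le h$. By Lemma~\ref{basic}, they satisfy $\Lambda(Q)\le Mh$ for some $M\lesssim N$. Hence $J^M\le J_N$. As $h\lesssim J_N$, we can choose $\eta$ with $1/\eta\lesssim1/\delta$ and $\eta h\le\delta J_N$. Now apply Lemma~\ref{core}.
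\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Take any stabilizing controller with $J(\Phi)\le h$, so that $\|Q\|_1\lesssim h$. Let $D=2n$ and $\eta\in(0,1/2)$. Write $a_i=|a_i|\omega_i$, with $\omega_i=1$ if $a_i=0$. For $1\le i,j\le D$, define
\begin{gather*}
\beta_j=1-\eta/\tau_j,\qquad s_j=\max\{0,\,1-1/(\eta\tau_j)\},\\
\chi_{ji}=\frac{s_j(1-\omega_i\lambda)}{1-s_j\omega_i\lambda},\qquad
\nu_j=1-\prod_{i=1}^D\chi_{ji}.
\end{gather*}
The $\nu_j$ have real coefficients, since the $\omega_i$ are symmetric under conjugation. Put $\beta_0=0$ and $\nu_{D+1}=0$. For strictly proper $G$, let
\[
\mathcal LG=\sum_{j=1}^D\nu_j(G^{\beta_j}-G^{\beta_{j-1}})=\sum_{j=1}^D(\nu_j-\nu_{j+1})G^{\beta_j}.
\]
We show that $\mathcal LQ$ is a good parameter with a short Nyquist curve.

\emph{Step 1: the norm of $\mathcal L$.} If $s_j=0$, then $\nu_j=1$. If $s=s_j>0$, then $\nu_j(\lambda/\sqrt s)=1-s^{D/2}B(\lambda)$, where $B$ is a Blaschke product with $B(0)=s^{D/2}$. The squared $\mathcal H_2$ norm of this function is $1-s^D$. The Cauchy--Schwarz inequality gives
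\[
\|\nu_j\|_1^2\le\frac1{1-s}\sum_ks^{-k}|\nu_{j,k}|^2=\frac{1-s^D}{1-s}\le D .
\]
The numbers $\beta_j^k-\beta_{j-1}^k$ are nonnegative and sum to at most one. Applying the bound to each block, we get
\begin{equation}\label{Lnorm}
J(\mathcal L\Phi)\le\sqrt{2n}\,J(\Phi).
\end{equation}
The same argument bounds $\|\cdot\|_1$ of the product of the $\chi_{ji}$, with one index $i$ omitted, by $1+\sqrt D$.

\emph{Step 2: $\mathcal L\Phi$ is almost achievable.} For $0\le r<1$ and $|\omega|=1$, we have $\|(1-\omega\lambda)/(1-r\omega\lambda)\|_1=2$. Hence, for every $\beta\in[0,1]$,
\[
\|\chi_{ji}g_i^\beta\|_1\le\frac{s_j}{1-s_j}\cdot\frac2{\tau_i}\le\frac{2\eta\tau_j}{\tau_i}.
\]
It follows that
\begin{equation}\label{notch}
\|(1-\nu_j)g_i^\beta\|_1\lesssim\eta\qquad\text{for }i\ge j .
\end{equation}
We claim that for all $i$ and $j$,
\[
\|(\nu_j-\nu_{j+1})(g_i-g_i^{\beta_j})\|_1\lesssim\eta .
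\]
For $i\le j$ this follows from \eqref{gdil}. For $i>j$, write $\nu_j-\nu_{j+1}=(1-\nu_{j+1})-(1-\nu_j)$ and use \eqref{notch}.

By Lemma~\ref{expand}, for $F\in\{H,U,V\}$ we obtain
\[
\|(\nu_j-\nu_{j+1})(F-F^{\beta_j})\|_1\lesssim\eta\|F\|_1 .
\]
Lemma~\ref{expand} with $\beta=0$ and \eqref{notch} also give $\|(1-\nu_1)H\|_1\lesssim\eta h$. Now
\begin{multline*}
\mathcal L\Phi-H-U(\mathcal LQ)V=(\nu_1-1)H\\
+\sum_j(\nu_j-\nu_{j+1})\big(\Phi^{\beta_j}-H-UQ^{\beta_j}V\big).
\end{multline*}
By \eqref{dil} and the bounds just proved, this has norm $\lesssim\eta h$.

\emph{Step 3: the length of $\mathcal LQ$.} On the unit circle, $|\chi_{ji}|\le1$ and $1-\chi_{ji}=(1-s_j)/(1-s_j\omega_i\lambda)$. Thus $\Lambda(\nu_j)\le D$ by \eqref{classic}, and $|\nu_j|\le\sum_i|1-\chi_{ji}|$. The mean of $|1-se^{\ii\theta}|^{-1}$ is
\[
\sum_{k\ge0}\binom{-1/2}{k}^2s^{2k}\le1+\log\frac1{1-s}.
\]
So the mean of $|\nu_j|$ on the circle is at most $D(1+\log\tau)/(\eta\tau_j)$. For $\beta\le\beta_j$, the derivative of $Q^\beta$ is bounded there by $\|Q\|_1/(1-\beta)\le\|Q\|_1\tau_j/\eta$. The product rule now gives
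\[
\Lambda(\mathcal LQ)\lesssim\eta^{-2}(1+\log\tau)\,h .
\]

Choose $\eta$ with $1/\eta\lesssim1/\delta$ so that the error in Step~2 changes $J$ by at most $\delta J_\infty/2$. Taking the infimum over the original controller in \eqref{Lnorm}, we obtain
\[
J^M\le(\sqrt{2n}+\delta/2)J_\infty
\]
for some $M\lesssim\delta^{-2}(1+\log\tau)$. Lemma~\ref{core} completes the proof.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
We use the following theorem of Feige and Kilian \cite{fk}, derandomized in \cite{zuck}. For every $\kappa>0$, it is NP-hard to distinguish between graphs on $m$ vertices that
\begin{itemize}
\item[(Y)] can be colored with $q=\lfloor m^\kappa\rfloor$ colors, and
\item[(N)] have no independent set larger than $m^\kappa$.
\end{itemize}
Fix $\kappa=\gamma/2$ and $t=\lceil3/\gamma\rceil$, and let $m$ be large.

\emph{Step 1: encoding the graph in time.} For each $j=1,\dots,t$, assign an odd prime $\pi_{jv}$ to every vertex $v$ and an odd prime $\pi_{je}$ to every edge $e$. Use the smallest distinct primes. Their product $P$ satisfies $\log P\le m^3$. Label the two ends of each edge $e$ by $\sigma(v,e)\in\{0,1\}$, using both labels.

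Choose vertices $v_1,\dots,v_t$, and residues $r_{je}$ modulo $\pi_{je}$ for $e\ni v_j$, uniformly and independently. They define the random sequence
\[
\chi(k)=\exp2\pi\ii\sum_{j=1}^t\bigg(\frac k{\pi_{jv_j}}+\sum_{e\ni v_j}\frac{r_{je}(k-\sigma(v_j,e))}{\pi_{je}}\bigg).
\]
It has the form $\chi(k)=c\,\omega^k$, where $c$ and $\omega$ are $P$-th roots of unity. By uniqueness of partial fractions, $\omega$ determines all the choices. Also, $\bar\omega$ is never the frequency of such a sequence, because the numerators over the vertex primes are $0$ or $1$, never $-1$.

In case (N), fix $k$ and $j$. Averaging over the $r_{je}$ annihilates every vertex $v_j$ except those with $k\equiv\sigma(v_j,e)\pmod{\pi_{je}}$ for all $e\ni v_j$. These vertices form an independent set. Hence $|\E\chi(k)|\le m^{-t(1-\kappa)}$.

Draw $S=m^{2t+4}$ independent sequences $\chi_l(k)=c_l\omega_l^k$. By Hoeffding's inequality and a union bound over one period, in case (N) we have, with probability $1-o(1)$,
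\begin{equation}\label{flat}
\Big|\frac1S\sum_lc_l\omega_l^k\Big|\le2m^{-t(1-\kappa)}\quad\text{for all }k .
\end{equation}

In case (Y), fix a coloring and define a random time $k\in\{2,\dots,P+1\}$ by the Chinese remainder theorem. For each $j$, choose one of the $q$ colors uniformly, and let $I_j$ be its class. Modulo $\pi_{jv}$, set $k\equiv0$ if $v\in I_j$, and choose the residue uniformly otherwise. Modulo $\pi_{je}$, set $k\equiv\sigma(v,e)$ if $e$ has an end $v\in I_j$, and $k\equiv0$ otherwise. All random choices are independent.

Fix any sequence $\chi$ of the above form and condition on the colors. If $v_j\in I_j$ for all $j$, then $\chi(k)=1$. Otherwise $\chi(k)$ has mean zero. So $\E_k\chi(k)=q^{-t}$. The real polynomial $\phi^*(\lambda)=q^t\,\E_k\lambda^k$ therefore satisfies
\begin{equation}\label{planted}
\|\phi^*\|_1=q^t,\qquad \phi^*(\omega_l)=\bar c_l\quad\text{for all }l .
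\end{equation}

\emph{Step 2: the plant.} Let $\eta=2^{-\poly(m)}$ be sufficiently small. For each distinct sampled sequence, choose complex numbers $\lambda_l$ and $f_l$ with rational real and imaginary parts such that
\[
|\lambda_l-(1-\eta)\omega_l|\le\eta^2,\qquad |f_l-\bar c_l|\le\eta .
\]
Repeated samples share these numbers. Introduce one complex state, that is, two real states, for each distinct sample:
\begin{gather*}
x^l_{k+1}=\lambda_l^{-1}x^l_k+u_k-f_lw^0_k,\\
y_k=x_k+\eta w'_k,\qquad z_k=(\eta x_k,u_k).
\end{gather*}
Here $u$ and $w^0$ are real scalars, and $w=(w^0,w')$. In real form, $x_{k+1}=Ax_k+B_2u_k+bw^0_k$.

The $n\le2S$ points $\lambda_l,\bar\lambda_l$ are at least $1/P$ apart, and $f_l\ne0$. So $(A,B_2)$ and $(A,b)$ are controllable, and the plant is regular. It is constructed in randomized polynomial time.

\emph{Step 3: case (N).} Take any stabilizing controller, with or without feedthrough, and let $\phi$ be the response of $u$ to $w^0$. The response of $x^l$ is $\lambda(\phi(\lambda)-f_l)/(1-\lambda/\lambda_l)$, and $|\lambda_l|<1$. Stability forces $\phi(\lambda_l)=f_l$. Moreover,
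\[
|\lambda_l^k-(1-\eta)^k\omega_l^k|\le k\eta^2(1-\eta/2)^{k-1}\le2\eta .
\]
Using \eqref{flat}, we obtain
\[
1-\eta\le\Big|\frac1S\sum_lc_l\phi(\lambda_l)\Big|\le\|\phi\|_1\big(2m^{-t(1-\kappa)}+2\eta\big).
\]
Since $J(\Phi)\ge\|\phi\|_1$, this gives $J_\infty\ge m^{t(1-\kappa)}/8$.

\emph{Step 4: case (Y).} By controllability, there are rows $M^0_1,\dots,M^0_n$ with
\[
\sum_jA^{-j-1}B_2M^0_j=-I .
\]
This is a Vandermonde system with nodes at least $1/P$ apart, so $|M^0_j|\le2^{\poly(m)}$ uniformly in small $\eta$. Put $M^0_j=0$ for $j>n$. Let $M_0=0$ and, for $j\ge1$,
\[
M_j=\phi^*_{j+1}\frac{b^\top}{|b|^2}+M^0_j\Big(I+\phi^*(A^{-1})B_2\frac{b^\top}{|b|^2}\Big).
\]
Then $\sum_jA^{-j-1}B_2M_j=-I$. Hence the recursion $R_0=I$, $R_{j+1}=AR_j+B_2M_j$ has the solution
\[
R_j=-\sum_{i\ge j}A^{j-i-1}B_2M_i .
\]
Both sequences are finitely supported. Since $A^{-1}$ is a contraction, $\sum_j(|R_j|+|M_j|)\le2^{\poly(m)}$, again uniformly in $\eta$.

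Consider the strictly proper controller
\[
e_k=y_k-\sum_{j\ge1}R_je_{k-j},\qquad u_k=\sum_{j\ge1}M_je_{k-j},
\]
which is the finite-response implementation of system level synthesis \cite{sls}. The recursion gives
\[
e_{k+1}=y_{k+1}-Ay_k-B_2u_k=bw^0_k+\eta(w'_{k+1}-Aw'_k).
\]
With $w=0$, the signal $e$, and hence the whole closed-loop state, vanishes after finitely many steps. So the controller is stabilizing.

The response of $u$ to $w^0$ has coefficients
\[
M_jb=\phi^*_{j+1}+M^0_j\big(b+\phi^*(A^{-1})B_2\big).
\]
The vector in parentheses has complex coordinates $\phi^*(\lambda_l)-f_l$. By \eqref{planted}, they have modulus at most $2\eta(P+1)q^t+\eta$. All other entries of $\Phi$ carry a factor $\eta$. Thus $J(\Phi)\le q^t+\eta\,2^{\poly(m)}$, and our choice of $\eta$ gives $J_\infty\le2m^{\kappa t}$.

\emph{Step 5: the gap.} The bounds in Steps~3 and~4 differ by the factor $m^{t(1-\gamma)}/16$. On the other hand, $n^{1/2-\gamma}\le2m^{(t+2)(1-2\gamma)}$, and
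\[
t(1-\gamma)-(t+2)(1-2\gamma)\ge t\gamma-2\ge1 .
\]
An approximation of $J_\infty$ within $n^{1/2-\gamma}$ therefore distinguishes (Y) from (N), with a factor $m/32$ to spare.

If the algorithm returns a controller, we estimate its value $J(\Phi)$ within a factor of two by Step~1 of Lemma~\ref{core}. This takes polynomial time. Indeed, the closed loop has polynomial order, so $k|\Phi_k|\le\poly(\ell)J(\Phi)$ by \eqref{decay} and \eqref{classic}. Its state matrix is stable and rational of polynomial length, so its Lyapunov equation bounds the required horizon by $2^{\poly(\ell)}$. In either case, $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
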